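# Finding the permutations to lower triangularity by counting: a short proof of uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniqueness theorem behind causal ordering by independent component analysis is studied. It states that if a lower triangular matrix has no zeros on or below its diagonal, then no other permutation of its rows and columns is lower triangular. A counting proof is given which uses no induction and no auxiliary result, and which treats the rows and the columns independently. As a supplement, it is shown that when only the diagonal is assumed to be nonzero, uniqueness holds exactly when the first subdiagonal contains no zeros.

*Key words:* Causal ordering, independent component analysis, triangular matrix, permutation, identifiability

## 1 Introduction

Shimizu, Hyvärinen, Hoyer and Kano (2006) proposed to find a causal ordering from non-experimental data in two steps. A demixing matrix is estimated by independent component analysis (ICA), and its rows and columns are then permuted toward lower triangular form. Their Theorem 1 justifies the second step: the permutations are unique if the true matrix has no zeros on or below the diagonal. The proof counts the nonzero elements of the first row to show that this row cannot move, deduces that the first column cannot move, and repeats the argument on the remaining rows and columns.

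Later work provides a second route, in two stages. First, the row and column permutations must be equal. This follows from Lemma 1 of Shimizu, Hyvärinen, Kano and Hoyer (2005), and Schneider, Grosdos and Uschmajew (2026, Lemma 2.4) gave a short proof of a version of that lemma. Second, the common permutation must be the identity. Heurtebise, Chehab, Ablin, Gramfort and Hyvärinen (2025, Lemma 6) proved this for a fully nonzero triangle by iterating the permutation to reach a contradiction. See also Sturma, Squires, Drton and Uhler (2023, Lemma A.1) for permutations that preserve triangularity.

Both routes couple the rows with the columns, either through an alternating induction or through a preliminary lemma. In this paper, we shall show that this is unnecessary. The count that the original proof makes on the first row can be made on all rows at once. It shows that no row moves up, and so no row moves at all. The columns are handled in the same way.

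The last step, that a permutation which never decreases an index is the identity, is a standard fact. It appears in the proof of Shimizu et al. (2005), and Madaleno, Pereira and Markham (2026) use the same argument by summation as we do. Our contribution is only the observation that this fact and the count together are a complete proof.

## 2 Brief review of the model

This section gives the statistical context. It is not used in the proofs of Theorems 1 and 2.

Let $\tilde{\boldsymbol{x}}$ collect $n$ observed variables with zero means, listed in a causal ordering. The model is

$$\tilde{\boldsymbol{x}} = B\tilde{\boldsymbol{x}} + \boldsymbol{\xi}, \tag{1}$$

where $B$ is strictly lower triangular and the disturbances $\xi_i$ are mutually independent and non-normal, with finite positive variances. The matrix

$$W = \mathrm{Var}(\boldsymbol{\xi})^{-1/2}(I_n - B) \tag{2}$$

is lower triangular with a nonzero diagonal. For $i>j$, we have $w_{ij}\neq 0$ if and only if $b_{ij}\neq 0$.

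The components of $W\tilde{\boldsymbol{x}}$ are independent with unit variances. By Comon (1994, Theorem 11), any other square matrix with this property differs from $W$ only in the order and the signs of its rows. The order of the columns is unknown as well, because the variables are recorded in an arbitrary order. Signs do not affect which elements are zero, so it remains to determine the two permutations.

## 3 Finding the permutations by counting

### 3.1 Definition of a permuted matrix

Let $W$ be an $n\times n$ matrix, and let $r$ and $c$ be permutations of $\{1,\ldots,n\}$. We denote by $W^\dagger$ the matrix obtained by moving row $i$ to position $r(i)$ and column $j$ to position $c(j)$:

$$w^\dagger_{r(i),c(j)} = w_{ij}. \tag{3}$$

Every sequence of row and column permutations has this form.

### 3.2 Uniqueness of the permutations

We can now state and prove the theorem of Shimizu et al. (2006).

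**Theorem 1** *Let $W$ be lower triangular with $w_{ij}\neq 0$ for all $i\geq j$. If $W^\dagger$ is lower triangular, then $r$ and $c$ are both the identity.*

**Proof** Row $i$ of $W$ has $i$ nonzero elements. They all go to row $r(i)$ of $W^\dagger$, which has room for only $r(i)$. Thus $i\leq r(i)$ for every $i$. Both sides sum to $1+\cdots+n$, so $r(i)=i$ for every $i$.

Likewise, the $n+1-j$ nonzero elements of column $j$ go to a column with room for only $n+1-c(j)$. Thus $c(j)\leq j$ for every $j$, and summing gives $c(j)=j$. ∎

Therefore, if $b_{ij}\neq0$ for all $i>j$ in (1), the only way to make an exact demixing matrix lower triangular is to put its columns in the true causal ordering.

### 3.3 Example

The counts also tell us what the ordering is. Under the assumption of Theorem 1, the $k$-th variable in the ordering is the one whose column has $n+1-k$ nonzero elements. Suppose that the exact demixing matrix for $[x_1,x_2,x_3]^T$ has the pattern

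$$\begin{bmatrix} * & * & 0\\ 0 & * & 0\\ * & * & * \end{bmatrix}, \tag{4}$$

where $*$ denotes a nonzero element. The column counts are $2,3,1$, so the ordering is $x_2\to x_1\to x_3$. The rows did not have to be sorted to find it.

## 4 Finding the permutations when some coefficients are zero

The proof of Theorem 1 is complete. In this section, we record how far its assumption can be weakened.

### 4.1 A necessary and sufficient condition

Here we follow the two-stage route of Section 1, and we claim no novelty for the argument. The first stage is essentially that of Schneider et al. (2026). The second is the familiar fact that a directed acyclic graph has a unique topological order exactly when a directed path passes through all its vertices.

**Theorem 2** *Let $W$ be lower triangular with a nonzero diagonal. The identity permutations are the only $r$ and $c$ that make $W^\dagger$ lower triangular if and only if $w_{i+1,i}\neq0$ for all $i=1,\ldots,n-1$.*

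**Proof** By (3), $W^\dagger$ is lower triangular if and only if

$$c(j)\leq r(i)\quad\text{whenever } w_{ij}\neq0. \tag{5}$$

Assume that (5) holds and that all the $w_{i+1,i}$ are nonzero. The diagonal elements give $c(i)\leq r(i)$ for every $i$, and summing gives $c=r$. The subdiagonal elements then give $r(1)\leq r(2)\leq\cdots\leq r(n)$, so $r$ is the identity.

Conversely, assume that $w_{k+1,k}=0$, and let $r=c$ be the exchange of $k$ and $k+1$. The only pair $i\geq j$ with $c(j)>r(i)$ is $(i,j)=(k+1,k)$, and the element there is zero. Thus (5) holds for permutations other than the identity. ∎

### 4.2 Alternative approach using the mixing matrix

Shimizu et al. (2006, Section 4.5) also considered permuting $A=W^{-1}$ instead of $W$. They gave two three-variable examples, with $b_{31}=0$ and with $b_{31}+b_{32}b_{21}=0$, in each of which only one of the two matrices satisfies the assumption of Theorem 1.

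For exact matrices, the two approaches are in fact equivalent. If $P$ and $Q$ are permutation matrices, then

$$(PWQ^T)^{-1}=QAP^T, \tag{6}$$

and an invertible matrix is lower triangular if and only if its inverse is. Both examples have $b_{21}\neq0$ and $b_{32}\neq0$. By Theorem 2 and (6), either matrix therefore determines the ordering uniquely in both examples.

## 5 Discussion

We proved the uniqueness theorem at full strength by one counting inequality and one summation, applied once to the rows and once to the columns. The proof needs neither the induction of the original argument nor the lemma that the two permutations agree. We are not aware of a published proof in this form, although so elementary an argument may have been noticed before.

Like the original theorem, our results concern exact zeros. An estimated demixing matrix typically has none, so counting does not replace the numerical search for approximate triangularity, and we make no claim about finite samples.

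## References

Comon, P., 1994. Independent component analysis, a new concept? Signal Processing 36, 287-314.

Heurtebise, A., Chehab, O., Ablin, P., Gramfort, A. and Hyvärinen, A., 2025. Multi-view causal discovery without non-Gaussianity: Identifiability and algorithms. arXiv:2502.20115.

Madaleno, F., Pereira, F. C. and Markham, A., 2026. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.

Schneider, M., Grosdos, A. and Uschmajew, A., 2026. Causal discovery in linear models via principal skewness analysis. arXiv:2612.24921.

Shimizu, S., Hyvärinen, A., Hoyer, P. O. and Kano, Y., 2006. Finding a causal ordering via independent component analysis. Computational Statistics & Data Analysis 50, 3278-3293.

Shimizu, S., Hyvärinen, A., Kano, Y. and Hoyer, P. O., 2005. Discovery of non-gaussian linear causal models using ICA. In: Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence. arXiv:1207.1413.

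Sturma, N., Squires, C., Drton, M. and Uhler, C., 2023. Unpaired multi-domain causal representation learning. arXiv:2302.00993.
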